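# Discrete linear Chebyshev approximation with freely chosen exact equations

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $Ax=b$ be a system of $m$ real linear equations in $n$ unknowns, with $\operatorname{rank}A=n<m$. Its deviation is
$$\rho(A,b):=\min_x\|Ax-b\|_\infty .$$
In the last section of [6], de Jong requires the equations with index in a given set $E$, whose rows are linearly independent, to hold exactly. The deviation then becomes
$$\tau_E(A,b):=\min\{\|Ax-b\|_\infty : A(E)x=b(E)\},$$
and he notes that $\rho\le\tau_E$. No converse holds for a prescribed $E$: for the equations $\varepsilon x=1$, $x=0$ we have $\rho\le1$ and $\tau_{\{1\}}=1/\varepsilon$.

We ask what happens if only the *number* $r$ of exact equations is prescribed. By how much must the deviation grow when $E$ is well chosen? And can one choice serve several right-hand sides?

For $1\le r\le n$, let $\Lambda_s(n,r)$ be the least number with the following property. For every $m$, every $A$ as above and all $b_1,\dots,b_s\in\mathbb R^m$, there is a set $E$ of $r$ independent rows such that
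$$\tau_E(A,b_k)\le\Lambda_s(n,r)\,\rho(A,b_k),\qquad k=1,\dots,s .$$
Put
$$\kappa:=\frac{n+1}{n+1-r}.$$
We shall prove that

**(I)** $\ \Lambda_1(n,r)=\lceil\kappa\rceil$, and no smaller factor is valid for all matrices satisfying the Haar condition;

**(II)** $\ \Lambda_s(n,r)\le C\,s\,\kappa^{15}$, with an absolute constant $C$;

**(III)** $\ \Lambda_s(n,r)\ge\frac1{100}\sqrt{r\min(s,n)/n}$.

Thus, for one right-hand side, $\lceil n/2\rceil$ equations can be made exact at the cost of a factor 2. In the worst case a single equation costs just as much. For any fixed number of right-hand sides, a common set of $\lfloor0.99n\rfloor$ equations can be made exact at a cost independent of $m$ and $n$. For $s\ge2$ we do not determine the sharp powers of $s$ and $\kappa$.

Approximation with prescribed interpolation conditions is an old subject, see [4]. The general bounds known to us for a free choice of $E$ make this choice without looking at $b$. A submatrix of maximal volume gives the factor $n+1$, see [8]. For $r\le(1-\varepsilon)n$, the Dvoretzky–Rogers factorization of Bourgain and Szarek [1], in the form with contact points [14], gives $C(\varepsilon)\sqrt n$. By (III), no choice independent of $b$ improves on the order $\sqrt n$ when $r$ is proportional to $n$. For a fixed number of given right-hand sides, (I) and (II) replace $\sqrt n$ by a constant.

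The proof of (I) is elementary and yields an algorithm. Its closest relative is the theorem of Dobbins [5] that every point of a polytope of dimension $Kd$ is the mean of $K$ points in faces of dimension $d$. We need only one of the $K$ points to lie in a small face. For this the dimension count behind the Shapley–Folkman lemma [13] is enough.

That argument has no evident analogue even for $s=2$, and most of our work concerns (II). It rests on two known results: the self-concordance of the entropic barrier, due to Bubeck and Eldan [3], and the slicing theorem of Klartag and Lehec [7].

---

**1.** This section contains the auxiliary results. Those of 1.2–1.4 are needed only in section 3. The rows of $A$ are $a_1^T,\dots,a_m^T$, and $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set.

**1.1.** We begin with the classical bound.

**1.1.1. Definition.** A set $E\subset\{1,\dots,m\}$ is *admissible* if the vectors $a_i$, $i\in E$, are linearly independent.

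**1.1.2. Lemma.** $\Lambda_s(n,r)\le n+1$ for all $s$.

*Proof.* Choose $n$ rows whose determinant has maximal modulus, and let $E$ consist of $r$ of them. By Cramer's rule, every row is a combination of these $n$ rows with coefficients in $[-1,1]$. If $x$ solves the $n$ chosen equations and $x^*$ is a minimax solution, then $\|A(x-x^*)\|_\infty\le n\rho(A,b)$. ∎

**1.2.** We shall measure a convex set by projecting a Gaussian vector onto it. Rothvoss [12] used such a projection to produce many active constraints. The count of these constraints in 1.2.2 (iii) follows Meyer and Woodroofe [9].

**1.2.1. Definition.** Let $Q$ be a compact convex set containing $0$ in a Euclidean space $V$, and let $g$ be a standard Gaussian vector in $V$. Then
$$\varphi_Q(g):=\max_{z\in Q}\left(g^Tz-\tfrac12|z|^2\right),\qquad \Phi(Q):=\mathbb E\,\varphi_Q(g).$$

The number $\Phi(Q)$ is non-negative, increases with $Q$, and does not depend on the space in which $Q$ is regarded as lying. Moreover, $\Phi(tQ)\ge t\Phi(Q)$ for $0\le t\le1$.

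**1.2.2. Lemma.** Let finitely many vectors $a_i$ span a Euclidean space $V$ of dimension $d$. For $w'\ge0$ put
$$Q(w'):=\{z\in V:|a_i^Tz|\le w_i'\text{ for all }i\}.$$
Fix $w$ with all $w_i>0$, and let $z=z(g)$ be the point of $Q(w)$ nearest to $g$. There is a measurable vector $\lambda=\lambda(g)$, with support $I=I(g)$, such that:

(i) $g-z=\sum\lambda_ia_i$, the vectors $a_i$ with $i\in I$ are independent, and $a_i^Tz=w_i\operatorname{sign}\lambda_i$ for $i\in I$;

(ii) for all $w'\ge0$ and all $\lambda'$,
$$\varphi_{Q(w')}(g)\le\tfrac12\Big|g-\sum\lambda_i'a_i\Big|^2+\sum|\lambda_i'|\,w_i',$$
with equality if $w'=w$ and $\lambda'=\lambda$;

(iii) $\mathbb E|I|\ge d-2\Phi(Q(w))$.

*Proof.* (i) The vector $g-z$ lies in the cone spanned by the outer normals of the constraints active at $z$. By Carathéodory's theorem it is a positive combination of independent ones. Taking the first possible support in a fixed ordering makes $\lambda$ measurable.

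(ii) For $z'\in Q(w')$ we have
$$g^Tz'-\tfrac12|z'|^2=\Big[\Big(g-\sum\lambda_i'a_i\Big)^Tz'-\tfrac12|z'|^2\Big]+\sum\lambda_i'a_i^Tz' .$$
The two terms on the right are bounded by the two terms in (ii). By (i), both bounds are attained for $w'=w$, $\lambda'=\lambda$, $z'=z$.

(iii) Let $F$ be the face of $Q(w)$ that has $z$ in its relative interior. Near almost every $g$, the map $z(\cdot)$ is the orthogonal projection onto $\operatorname{aff}F$, so its divergence is $\dim F$.

The vector $g$ lies in $\operatorname{aff}F+\operatorname{span}\{a_i:i\in I\}$. There are only finitely many such affine spaces, so $\dim F+|I|\ge d$ almost surely.

The map $z(\cdot)$ is Lipschitz, and Gaussian integration by parts gives $\mathbb E\dim F=\mathbb E\,g^Tz$. Finally, $0\in Q(w)$ implies $g^Tz\ge|z|^2$, whence $g^Tz\le2\varphi_{Q(w)}(g)$. ∎

**1.3.** In this part $P=-P$ is a convex body in $\mathbb R^n$ whose uniform probability measure $\mu$ has the identity as covariance matrix. The first lemma uses a standard covering argument, compare [2].

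**1.3.1. Lemma.** If $0<\eta\le\frac12$, then $\Phi(\eta^3P)\le7\eta n$.

*Proof.* By Markov's inequality, $P':=\{x\in P:|x|\le\sqrt n/\eta\}$ satisfies $\mu(P')\ge1-\eta^2$. Take a maximal set of points $p_1,\dots,p_M\in P$ for which the sets $p_j+\eta^{-1}P'$ are disjoint. These sets lie in $(1+\eta^{-1})P$, so
$$M\le\frac{(1+\eta)^n}{1-\eta^2},\qquad \log M\le2\eta n .$$
By maximality, every $z\in\eta^3P$ is within distance $2\eta\sqrt n$ of some $z_j:=\eta^3p_j$. For this $j$,
$$g^Tz-\tfrac12|z|^2\le\left(g^Tz_j-\tfrac14|z_j|^2\right)+2\eta\sqrt n\,|g|+2\eta^2n .$$
Denote the term in parentheses by $Y_j$. Then $\mathbb E\,e^{Y_j/2}=1$, and Jensen's inequality gives $\mathbb E\max_jY_j\le2\log M$. Hence $\Phi(\eta^3P)\le4\eta n+2\eta n+2\eta^2n\le7\eta n$. ∎

**1.3.2. Definition.** The *entropic barrier* of $P$ is
$$\psi(x):=\sup_{\theta}\Big(\theta^Tx-\log\int e^{\theta^Tz}\,d\mu(z)\Big),\qquad x\in\operatorname{int}P .$$

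Clearly $\psi\ge0=\psi(0)$. We quote the following facts.

(a) The function $\psi$ is smooth and convex, and tends to infinity at the boundary of $P$. There is a probability measure $\nu_x$ on $P$, the exponential tilt of $\mu$ with mean $x$, such that $\psi(x)$ is the relative entropy $D(\nu_x\|\mu)$ and $\psi''(x)=(\operatorname{Cov}\nu_x)^{-1}$. See [3, sections 3 and 4].

(b) The function $\psi$ is self-concordant in every dimension [3, beginning of section 4]. By [10, section 4.1], it follows that $h^T\psi''(x)h\le\frac14$ implies $x+h\in\operatorname{int}P$ and
$$\psi(x+h)\le\psi(x)+\psi'(x)h+h^T\psi''(x)h .$$

(c) There is an absolute constant $C_0$ such that every even log-concave probability density on $\mathbb R^j$ with identity covariance is bounded by $C_0^j$. This is the slicing theorem; see [7, formulas (5) and (6)].

**1.3.3. Lemma.** Let $M_0:=2\pi e^3C_0^2$. At most $\psi(x)$ eigenvalues of $\psi''(x)$ exceed $M_0$.

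*Proof.* Suppose there are $j\ge1$ such eigenvalues, and let $F$ be spanned by their eigenvectors. Let $\nu_F$ and $\mu_F$ be the marginals of $\nu_x$ and $\mu$ on $F$.

The density of $\mu_F$ is even and log-concave with identity covariance, so it is at most $C_0^j$. The covariance of $\nu_F$ is at most $1/M_0$, so its differential entropy is at most $\frac j2\log(2\pi e/M_0)$. Relative entropy does not increase on passing to marginals. Therefore
$$\psi(x)\ge D(\nu_F\|\mu_F)\ge-\tfrac j2\log(2\pi e/M_0)-j\log C_0=j .\qquad∎$$

**1.4.** The last lemma uses Dirac's way of writing a sum of squares as a single square. The maps in it need not be symmetric.

**1.4.1. Lemma.** Let $T_1,\dots,T_s$ map a Euclidean space $V$ linearly into a subspace $W$. Suppose that their restrictions to $W$ commute and satisfy $\sum T_k^2=\mathrm{id}$. If $U\subset V$ has codimension $p$ and orthonormal basis $(\xi_j)$, then
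$$\sum_j\sum_k|T_k\xi_j|^2\ge\tfrac12\dim W-p .$$

*Proof.* Let $\gamma_k$ be the Kronecker product of $k-1$ factors $\operatorname{diag}(1,-1)$, one factor $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $s-k$ identity matrices of order 2. The $\gamma_k$ are real symmetric matrices of order $M=2^s$. They anticommute, and $\gamma_k^2=\mathrm{id}$.

Put $T:=\sum T_k\otimes\gamma_k$. On $W\otimes\mathbb R^M$ the mixed terms of $T^2$ cancel, so $T^2=\mathrm{id}$ there. Hence $T=\mathrm{id}$ or $T=-\mathrm{id}$ on a subspace of dimension at least $\frac12M\dim W$.

This subspace meets $U\otimes\mathbb R^M$ in dimension at least $M(\frac12\dim W-p)$. The squared Frobenius norm of the restriction of $T$ to $U\otimes\mathbb R^M$ is at least this number. Since $\operatorname{tr}\gamma_k\gamma_l=M\delta_{kl}$, that squared norm equals $M\sum_j\sum_k|T_k\xi_j|^2$. ∎

---

**2.** We now take one right-hand side and prove (I). For $x\in\mathbb R^n$ write
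$$y(x):=Ax-b,\qquad V(x):=\{\xi: a_i^T\xi=0\text{ whenever }y_i(x)=0\},\qquad d(x):=\dim V(x).$$
The equations satisfied by $x$ contain an admissible set of size $r$ precisely when $d(x)\le n-r$.

**2.1.** The upper bound holds for every residual separately, and the signs are preserved.

**2.1.1. Theorem.** For every $x\in\mathbb R^n$ and every integer $K\ge1$ there is an $x'$ such that

(i) $y_i(x')$ lies between $0$ and $Ky_i(x)$ for all $i$;

(ii) $d(x')\le d(x)/K$.

*Proof.* Choose $\sigma_i=\pm1$ with $\sigma_iy_i(x)\ge0$, and consider
$$Z:=\Big\{(x_1,\dots,x_K):\ \sum_jx_j=Kx,\quad \sigma_iy_i(x_j)\ge0\text{ for all }i,j\Big\}.$$
This set contains $(x,\dots,x)$. On $Z$ we have $\sum_j\sigma_iy_i(x_j)=K|y_i(x)|$, so every $x_j$ satisfies (i). In particular, $Z$ is a bounded polytope and $V(x_j)\subset V(x)$.

Take an extremal point of $Z$. If $\sum_jd(x_j)>d(x)$, there are vectors $\xi_j\in V(x_j)$, not all zero, with $\sum\xi_j=0$. Then $(x_j+t\xi_j)_j\in Z$ for small $t$ of either sign, which is impossible. Hence $\sum_jd(x_j)\le d(x)$, and one of the $x_j$ satisfies (ii). ∎

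**2.1.2. Corollary.** Let $E_0$ be admissible, with $|E_0|=r_0\le r\le n$. There is an admissible $E\supset E_0$ of size $r$ with
$$\tau_E(A,b)\le\Big\lceil\frac{n+1-r_0}{n+1-r}\Big\rceil\,\tau_{E_0}(A,b).$$

*Proof.* Let $K$ be the factor on the right, and let $x$ attain $\tau_{E_0}$. The vector $x'$ of 2.1.1 satisfies the equations of $E_0$, and $d(x')\le(n-r_0)/K<n+1-r$. ∎

**2.1.3. The algorithm.** The vector $x'$ of 2.1.1 can be computed as follows.

(0) Put $x_1=\dots=x_K:=x$.

(1) If $d(x_j)\le d(x)/K$ for some $j$, stop with $x':=x_j$.

(2) Determine $\xi_j\in V(x_j)$, not all zero, with $\sum\xi_j=0$.

(3) Determine the largest $t$ for which $(x_j+t\xi_j)_j\in Z$, replace each $x_j$ by $x_j+t\xi_j$, and return to (1).

In step (3) all zero residuals remain zero, and some residual $y_i(x_j)$ with $a_i^T\xi_j\ne0$ becomes zero. So $\sum_jd(x_j)$ decreases, and step (3) is executed at most $(K-1)n$ times.

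**2.2.** Following [6], a *cadre* is a minimal linearly dependent set of rows. A direct sum of cadres shows that even the rounding in 2.1.2 is necessary.

**2.2.1. Theorem.** For $1\le r\le n$ we have $\Lambda_1(n,r)=\lceil\kappa\rceil$. No smaller factor is valid for all matrices satisfying the Haar condition, that is, for all matrices in which any $n$ rows are independent.

*Proof.* The upper bound is 2.1.2 with $E_0$ empty.

Put $K:=\lceil\kappa\rceil\ge2$ and $q:=n+1-r$. Then $q(K-1)\le n$, so we can write $n=n_1+\dots+n_q$ with all $n_j\ge K-1$. Let $A$ be block diagonal, its $j$-th block being the identity matrix of order $n_j$ followed by the row $(-1,\dots,-1)$. Let all components of $b$ equal $-1$.

For every $x$, the $n_j+1$ residuals in the $j$-th block add up to $n_j+1\ge K$. Hence $\rho(A,b)=1$. If $\|y(x)\|_\infty<K$, each block has at least two non-zero residuals. At most $(n+q)-2q=r-1$ equations then hold exactly. This proves the lower bound.

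Finally, let $A_t\to A$, where each $A_t$ satisfies the Haar condition. Suppose a factor $\Lambda<K$ were valid for all $A_t$. Since $\rho(A_t,b)\le1$, there would be vectors $x_t$ with $\|A_tx_t-b\|_\infty\le\Lambda$ and at least $r$ zero residuals. They are bounded because $A$ has rank $n$. A limit point contradicts the preceding paragraph. ∎

---

**3.** We turn to $s$ right-hand sides. In section 2 an exact equation was a wall of the polytope $Z$, and a straight path was bound to meet one. An equation that is to hold for $s\ge2$ right-hand sides defines a set of codimension $s$, which a path will in general miss.

Instead we shall minimize a function that rewards exact equations. If too few are exact, the second-order condition at the minimum will show that another one can be made exact for less than the reward.

**3.1.** We first state the result and set up the minimum problem.

**3.1.1. Theorem.** There is an absolute constant $C$ such that $\Lambda_s(n,r)\le C\,s\,\kappa^{15}$ for all $s\ge1$ and $1\le r\le n$.

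The proof occupies the rest of this section. Put
$$\eta:=\frac1{112\,\kappa^5},\qquad R:=\sqrt{32M_0s},\qquad P:=\{x:\|Ax\|_\infty\le1\}.$$
After a linear change of the unknowns, $P$ satisfies the assumption of 1.3.

The ratio $\tau_E/\rho$ is unchanged if we subtract a vector $Ax$ from a right-hand side, or multiply it by a non-zero scalar. If $\rho(A,b_k)=0$, then $\tau_E(A,b_k)=0$ for every $E$, and we take $b_k=0$. For the other $k$ we may assume
$$\|b_k\|_\infty=\rho(A,b_k)=\eta^3/\sqrt s .$$
The rows $\beta_i^T$ of the matrix $(b_1,\dots,b_s)$ then satisfy $|\beta_i|\le\eta^3$.

**3.1.2. Notation/definition.** Let $\Omega$ be the set of matrices $X=(x_1,\dots,x_s)$ with all $x_k\in\operatorname{int}(RP)$. For $X\in\Omega$ put

(i) $y_i(X):=X^Ta_i-\beta_i\in\mathbb R^s$ and $w_i(X):=|y_i(X)|$;

(ii) $V(X):=\{\xi:a_i^T\xi=0\text{ whenever }w_i(X)=0\}$ and $d(X):=\dim V(X)$;

(iii) $Q(X):=\{z\in\mathbb R^n:|a_i^Tz|\le w_i(X)\text{ for all }i\}$, a subset of $V(X)$;

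(iv) $\Theta(X):=\Phi(Q(X))+\sum_k\psi(x_k/R)$;

(v) $J(X):=\big(1+\max(d(X),\,n-r)\big)^4\,\Theta(X)$.

**3.1.3. Lemma.** The function $J$ attains its minimum on $\Omega$. At a minimum point,
$$\Theta(X)\le(n+1-r)/16 .$$

*Proof.* Let $0<t<1$. For $X'$ close to $X$ we have $w_i(X')\ge tw_i(X)$ for all $i$, so $Q(X')\supset tQ(X)$ and $d(X')\ge d(X)$. Thus $J$ is lower semicontinuous. It tends to infinity at the boundary of the bounded set $\Omega$, so it has a minimum.

Since $Q(0)\subset\eta^3P$, lemma 1.3.1 gives $J(0)\le7\eta n(n+1)^4$. At a minimum point, therefore,
$$\Theta(X)\le7\eta n\kappa^4=\frac n{16\kappa}\le\frac{n+1-r}{16}.\qquad∎$$

**3.2.** The essential step is the following.

**3.2.1. Theorem.** If $X$ minimizes $J$, then $d(X)\le n-r$.

*Proof.* We omit the argument $X$ from $y_i,w_i,V,d,Q,\Theta$. Suppose that $d\ge n+1-r$. By 3.1.3,
$$\Theta\le d/16. \tag{1}$$

Let $N:=\{i:w_i>0\}$. For $i\in N$ put $u_i:=y_i/w_i$, and let $\bar a_i$ be the orthogonal projection of $a_i$ onto $V$. The $\bar a_i$ span $V$, because $A$ has rank $n$. We apply 1.2.2 in $V$ to these vectors and the widths $w_i$, and obtain $z(g)$, $\lambda(g)$ and $I(g)$. With $\ell_i:=\mathbb E|\lambda_i|$, parts (ii) and (iii) of that lemma give
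$$\sum_{i\in N}\ell_iw_i\le\Theta,\qquad \mathbb E|I|\ge d-2\Theta. \tag{2}$$
Define quadratic forms on $V$ by
$$S(\xi):=\sum_{i\in N}\frac{\ell_i}{w_i}(a_i^T\xi)^2,\qquad H_k(\xi):=R^{-2}\,\xi^T\psi''(x_k/R)\,\xi .$$
We reach a contradiction in four steps.

**(i)** *A quadratic upper bound for $\Theta$.*

Let $\Xi=(\xi_1,\dots,\xi_s)$ satisfy
$$\xi_k\in V,\qquad H_k(\xi_k)\le\tfrac14\qquad(k=1,\dots,s). \tag{3}$$
Then $X+\Xi\in\Omega$ by fact (b). The equations outside $N$ remain exact, so $Q(X+\Xi)\subset V$ and $d(X+\Xi)\le d$. The minimality of $J(X)$ therefore implies
$$\Theta(X+\Xi)\ge\Theta. \tag{4}$$
Put
$$\Delta_g(\Xi):=\varphi_Q(g)+\sum_{i\in N}|\lambda_i(g)|\big(w_i(X+\Xi)-w_i\big)-\varphi_{Q(X+\Xi)}(g).$$
By 1.2.2 (ii) with $\lambda'=\lambda$, we have $\Delta_g(\Xi)\ge0$. Moreover,
$$w_i(X+\Xi)\le\frac{w_i^2+w_i(X+\Xi)^2}{2w_i}=w_i+u_i^T\Xi^Ta_i+\frac{|\Xi^Ta_i|^2}{2w_i}.$$
Together with fact (b), this gives
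$$\Theta(X+\Xi)\le\Theta+G(\Xi)+\sum_k\Big(\tfrac12S(\xi_k)+H_k(\xi_k)\Big)-\mathbb E\,\Delta_g(\Xi), \tag{5}$$
where $G$ is linear. Applying (4) and (5) to $t\Xi$, for small $t$ of either sign, shows that $G=0$.

**(ii)** *The second-order condition.*

Fix $g$. Let $\varepsilon_i:=\operatorname{sign}\lambda_i$ and $W:=\operatorname{span}\{\bar a_i:i\in I\}$, so that $\dim W=|I|$. Define $T_k=T_k(g):V\to W$ by
$$a_i^T(T_k\xi)=\varepsilon_i\,u_{ik}\,a_i^T\xi\qquad(i\in I).$$
The functions $\xi\mapsto a_i^T\xi$, $i\in I$, are coordinates on $W$, and in these coordinates all $T_k$ are diagonal. Since $\sum_ku_{ik}^2=1$, the $T_k$ satisfy the hypotheses of 1.4.1. We claim that
$$\mathbb E\,|T_k\xi|^2\le S(\xi)+2H_k(\xi)\qquad(\xi\in V). \tag{6}$$

Let $\Xi_t$ have $t\xi$ as its $k$-th column and zeros elsewhere. Then
$$w_i(X+\Xi_t)=w_i+t\,u_{ik}\,a_i^T\xi+O(t^2)\qquad(i\in N).$$
Write $v:=T_k\xi=\sum_{i\in I}c_i\bar a_i$, with $c_i:=0$ outside $I$. By 1.2.2 (i) and the definition of $T_k$,
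$$\sum\varepsilon_ic_iw_i=z^Tv,\qquad \sum\varepsilon_ic_i\,u_{ik}\,a_i^T\xi=|v|^2 .$$
Use 1.2.2 (ii) with $\lambda'=\lambda-tc$. For small $t$ the signs do not change, so
$$\begin{aligned}
\varphi_{Q(X+\Xi_t)}(g)&\le\tfrac12|z+tv|^2+\sum_{i\in I}\big(|\lambda_i|-t\varepsilon_ic_i\big)\,w_i(X+\Xi_t)\\
&=\tfrac12|z|^2+\sum_{i\in I}|\lambda_i|\,w_i(X+\Xi_t)-\tfrac12t^2|v|^2+O(t^3).
\end{aligned}$$
The error term may depend on $g$. Since $\varphi_Q(g)=\frac12|z|^2+\sum|\lambda_i|w_i$, we obtain for every $g$
$$\liminf_{t\to0}\,t^{-2}\Delta_g(\Xi_t)\ge\tfrac12|T_k\xi|^2 .$$
On the other hand, (4) and (5) give $t^{-2}\,\mathbb E\,\Delta_g(\Xi_t)\le\frac12S(\xi)+H_k(\xi)$ for small $t$. As $\Delta_g\ge0$, Fatou's lemma proves (6).

**(iii)** *There is a subspace $U_2\subset V$ of dimension $q\ge d/4$ on which $S$ is positive definite and $H_k\le\frac12S$ for all $k$.*

By 1.3.3 there is a subspace $U_1\subset V$, of codimension at most $\sum_k\psi(x_k/R)\le\Theta$, on which
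$$H_k(\xi)\le\frac{M_0}{R^2}|\xi|^2=\frac{|\xi|^2}{32s}\qquad(k=1,\dots,s).$$
Diagonalize the restriction of $S$ to $U_1$. Let $U_2$ be spanned by the eigenvectors with eigenvalue greater than $1/(16s)$, let $U$ be spanned by the others, and put $q:=\dim U_2$. Only the bound on $q$ remains to be shown.

For a unit vector $\xi\in U$, inequality (6) gives
$$\sum_k\mathbb E\,|T_k\xi|^2\le s\Big(\frac1{16s}+\frac2{32s}\Big)=\frac18 .$$
The space $U$ does not depend on $g$ and has codimension at most $\Theta+q$ in $V$. We sum over an orthonormal basis of $U$, apply 1.4.1 for each $g$, and use (2):
$$\frac d8\ge\tfrac12\,\mathbb E|I|-\Theta-q\ge\frac d2-2\Theta-q .$$
By (1), it follows that $q\ge d/4$.

**(iv)** *One more equation can be made exact.*

Let $f_1,\dots,f_q$ be a basis of $U_2$ that is orthonormal with respect to $S$, and put $\sigma_i^2:=\sum_j(a_i^Tf_j)^2$. Then
$$\sum_{i\in N}\ell_iw_i\cdot\frac{\sigma_i^2}{w_i^2}=\sum_jS(f_j)=q .$$
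By (2) we have $\Theta>0$, and some $i\in N$ satisfies $\sigma_i^2/w_i^2\ge q/\Theta$. For this $i$ put
$$e:=\sigma_i^{-2}\sum_j(a_i^Tf_j)f_j,\qquad \Xi:=-e\,y_i^T .$$
We have $a_i^Te=1$ and $S(e)=\sigma_i^{-2}$. The columns $\xi_k$ of $\Xi$ lie in $U_2$, and
$$\sum_kS(\xi_k)=\frac{w_i^2}{\sigma_i^2}\le\frac{4\Theta}d\le\frac14 .$$
By (iii), condition (3) holds, and (5) gives $\Theta(X+\Xi)\le(1+4/d)\,\Theta$.

Moreover, $y_i(X+\Xi)=0$. Hence $V(X+\Xi)$ is a subspace of $V$ that does not contain $e$, and $d(X+\Xi)\le d-1$. Since also $n-r\le d-1$,
$$J(X+\Xi)\le d^4\Big(1+\frac4d\Big)\Theta<(d+1)^4\,\Theta=J(X).$$
This contradicts the choice of $X$. ∎

*Proof of 3.1.1.* Let $X$ minimize $J$. By 3.2.1, the indices with $y_i(X)=0$ contain an admissible set $E$ of size $r$. Each $x_k$ satisfies $A(E)x_k=b_k(E)$ and $\|Ax_k\|_\infty\le R$. Whenever $\rho(A,b_k)\ne0$, we therefore have
$$\frac{\tau_E(A,b_k)}{\rho(A,b_k)}\le1+\frac{R\sqrt s}{\eta^3}=1+112^3\sqrt{32M_0}\;s\,\kappa^{15}.\qquad∎$$

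**Remark.** The case $s=2$ covers a real matrix with a complex right-hand side, with the factor $\sqrt2\,\Lambda_2(n,r)$. Complex matrices are not covered. Unlike the argument of section 2, the present one is only an existence proof.

---

**4.** It remains to show that the factor must grow with $s$. We shall use random signs as right-hand sides.

**4.1.** Few sign vectors can be interpolated by a short vector $x$. The proof uses Novikoff's bound for the perceptron algorithm [11].

**4.1.1. Lemma.** Let $a_1,\dots,a_p$ be unit vectors. There are at most $2^{p/2}$ vectors $\beta\in\{-1,1\}^p$ for which the equations $a_i^Tx=\beta_i$ have a solution with $|x|\le\frac14\sqrt p$.

*Proof.* Let $\beta$ be such a vector, with solution $x$. Start with $v=0$. As long as $\beta_ia_i^Tv\le0$ for some $i$, replace $v$ by $v+\beta_ia_i$.

After $t$ steps we have $v^Tx=t$ and $|v|^2\le t$, so $t\le|x|^2$. The process therefore stops after at most $t_0:=\lfloor p/16\rfloor$ steps, and then $\beta_i=\operatorname{sign}a_i^Tv$ for all $i$.

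Thus $\beta$ is determined by a sum of at most $t_0$ of the $2p$ vectors $\pm a_i$, with repetitions allowed. The number of such sums is at most
$$\binom{2p+t_0}{t_0}\le(33e)^{p/16}\le2^{p/2}.\qquad∎$$

**4.1.2. Lemma.** Let $h\ge1$ and $s\ge7h$. There are a matrix $A$ of rank $h$, with $h$ columns and more than $h$ rows, and sign vectors $b_1,\dots,b_s$, such that every admissible $E$ satisfies
$$\max_k\tau_E(A,b_k)\ge\tfrac18\sqrt{|E|}-1 .$$

*Proof.* Take as rows a $\frac12$-net of the unit sphere of $\mathbb R^h$ with at most $5^h$ elements. Then $\max_ia_i^Tx\ge\frac12|x|$ for all $x$. In particular, the rank is $h$ and there are more than $h$ rows.

Choose all components of the $b_k$ independently and uniformly from $\{-1,1\}$. Call a set $E$ of size $p\ge1$ *bad* if each of the $s$ systems $A(E)x=b_k(E)$ has a solution with $|x|\le\frac14\sqrt p$. By 4.1.1, a bad set exists with probability at most
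$$\sum_{p\ge1}5^{hp}\,2^{-sp/2}\le\sum_{p\ge1}\big(5\cdot2^{-7/2}\big)^{hp}<1 .$$
Fix right-hand sides for which no set is bad. For every non-empty admissible $E$ there is then a $k$ such that all solutions of $A(E)x=b_k(E)$ satisfy
$$\|Ax-b_k\|_\infty\ge\tfrac12|x|-1\ge\tfrac18\sqrt{|E|}-1 .\qquad∎$$

**4.2.** As in 2.2, a direct sum gives examples for every $n$.

**4.2.1. Theorem.** For all $s\ge1$ and $1\le r\le n$,
$$\Lambda_s(n,r)\ge\frac1{100}\sqrt{\frac{r\,\min(s,n)}n}.$$

*Proof.* Since $\Lambda_s\ge1$, we may assume $s\ge7$. Put $h:=\min(n,\lfloor s/7\rfloor)$, so that $h\ge\min(s,n)/14$.

Divide the unknowns into $\lceil n/h\rceil\le2n/h$ groups of size at most $h$. Give each group a system as in 4.1.2, and form the direct sum. Then $\rho(A,b_k)\le1$ for all $k$.

An admissible set of size $r$ has at least $rh/(2n)$ elements in one of the blocks. Hence
$$2\Lambda_s(n,r)\ge\Lambda_s(n,r)+1\ge\frac18\sqrt{\frac{r\,\min(s,n)}{28\,n}},$$
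and $16\sqrt{28}<100$. ∎

**4.2.2. Corollary.** There are absolute constants $c,C>0$ such that, for $n/2\le r\le n$ and $t:=\min(s,n)$,
$$\max\big(\kappa,\;c\sqrt t\,\big)\le\Lambda_s(n,r)\le C\,t\,\kappa^{15}.$$
In this range, $\Lambda_s(n,r)$ is bounded on a family of triples $(s,n,r)$ if and only if both $\kappa$ and $\min(s,n)$ are bounded on it.

*Proof.* The lower bound follows from $\Lambda_s\ge\Lambda_1$, 2.2.1 and 4.2.1. The upper bound is 3.1.1 if $s\le n$, and 1.1.2 otherwise. ∎

**Remark.** For $r=\lceil n/2\rceil$ and $s\le n$, these bounds leave the growth in $s$ between $\sqrt s$ and $s$. We have not closed this gap, and the exponent 15 has not been optimized.
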